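\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SA}{|\mc{S}||\mc{A}|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\alg}{\texttt{Committee-Q}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Minimax-Optimal Robust Federated Q-Learning\\ with Horizon-Free Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ agents who learn the optimal Q-function of a common discounted Markov Decision Process (MDP) through a server. Each agent draws $T$ samples per state-action pair, and an unknown fraction $\varepsilon$ of the agents is adversarial. The best existing guarantees have error proportional to $(1-\gamma)^{-5/2}$ and use order $\log(MT)/(1-\gamma)$ communication rounds. We introduce \alg, whose error is, with probability $1-\delta$, of order
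\[
\frac{1}{(1-\gamma)^{3/2}\sqrt{T}}\left(\varepsilon+\sqrt{\frac{\log(2\SA/\delta)}{M}}\right)
\]
whenever $\varepsilon$ is bounded away from $1/2$ and $T$ exceeds $1/(1-\gamma)$ by logarithmic factors. A lower bound matches this rate up to a constant. Messages contain $\tilde O(\SA)$ numbers, and the number of rounds is $O(\log M+\log\log(\SA T/\delta))$, with no factor $1/(1-\gamma)$. Three rounds suffice once $T$ exceeds $M/(1-\gamma)$ by logarithmic factors. These round counts improve on earlier federated Q-learning results even when there are no adversaries.
\end{abstract}

\section{Introduction}
Federated reinforcement learning (FRL) lets agents with little data of their own pool their experience without revealing it. Pooling has two costs: the agents must communicate, and some of them may lie. Both costs grow with the effective horizon $h:=1/(1-\gamma)$, where $\gamma$ is the discount factor. A small bias in each Bellman update accumulates over about $h$ steps, and a method that makes one global Bellman update per round needs about $h$ rounds.

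\textbf{The Setting.} We work in the model of Maity and Mitra~\cite{MM1}. There are $M$ agents, each with $T$ calls to a synchronous generative model of the same tabular MDP, and a fraction $\varepsilon$ of them may send arbitrary messages. The algorithm \texttt{Robust Fed-Q} of~\cite{MM1} estimates the optimal Q-function $Q^*$ with error $\tilde O(h^{5/2}(\sqrt{\varepsilon}+M^{-1/2})/\sqrt T)$. Their sequel~\cite{MM2} treats asynchronous sampling, lowers $\sqrt\varepsilon$ to $\varepsilon\sqrt{\log(1/\varepsilon)}$, and shows that a term of order $\varepsilon/\sqrt T$ is unavoidable. Both upper bounds carry the factor $h^{5/2}$, and both algorithms use order $h\log(MT)$ rounds. Two questions remain.

\smallskip
\emph{What is the exact statistical price of adversarial agents? Must an algorithm that pays only this price communicate for order $h$ rounds?}
\smallskip

We determine the price up to a constant factor and answer the second question in the negative.

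$\bullet$ \textbf{Algorithmic Contributions.} Our algorithm \alg\ (Section~\ref{sec:alg}) has two components. A few randomly chosen agents, called leaders, each solve an entire MDP between rounds, using a local model corrected by one federated Bellman backup. That backup is computed by a \emph{phase estimator}, in which every agent encodes its batch as a point on the unit circle. The encoding limits the influence of any single message and introduces no truncation bias.

$\bullet$ \textbf{Theoretical Contributions.} Theorem~\ref{thm:main} gives the rate in the abstract, and Theorem~\ref{thm:lower} shows that no algorithm improves on it by more than a constant. Table~\ref{tab} compares the results. The main tool is a potential function that weighs Bellman residuals against action gaps. It contracts as soon as a leader has $\tilde O(h)$ samples per state-action pair.

\begin{table}[t]
\centering
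\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
& Error multiplied by $\sqrt T$ & Rounds\\
\midrule
\cite{MM1} & $h^{5/2}\sqrt{\log(MT)}\,\big(\sqrt\varepsilon+\sqrt{L/M}\big)$ & $h\log(MT)$\\
\cite{MM2} & $h^{5/2}\sqrt{\log(MT)}\,\big(\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt{L/M}\big)$ & $h\log(MT)$\\
\cite{SC}, only $\varepsilon=0$ & $\tilde O(h^{3/2}/\sqrt M)$ & $\tilde O(h)$\\
Theorem~\ref{thm:main} & $h^{3/2}\big(\varepsilon+\sqrt{\log(2\SA/\delta)/M}\big)$ & $\log(ML)$; $3$ if $T\gtrsim hML^2$\\
Theorem~\ref{thm:lower} (lower bound) & $h^{3/2}\big(\varepsilon+\sqrt{\log(2\SA/\delta)/M}\big)$ & any number\\
\bottomrule
\end{tabular}
\caption{Guarantees up to constants, for rewards bounded by one, with $L\asymp\log(2\SA T/\delta)$. For the asynchronous result of~\cite{MM2}, the factor $\sqrt T$ refers to an agent's expected number of visits to the least visited pair.}
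\label{tab}
\end{table}

\textbf{Related Work.} We group the closest results, and the ideas we borrow, by topic.

$\bullet$ \textbf{Single-Agent RL.} Azar, Munos and Kappen~\cite{AMK} identified the minimax factor $h^{3/2}$. Our Lemma~\ref{lem:var} is a version of their total-variance bound, and our hard instances are variants of theirs. Recentering the Bellman operator at a reference value function comes from~\cite{Sidford,Wainwright}. Lemma~\ref{lem:loo} adapts the absorbing-state argument of Agarwal, Kakade and Yang~\cite{AKY}. Model-based methods are optimal up to logarithms for all nontrivial sample sizes~\cite{LWCC,ZC1}, and Zurek and Chen~\cite{ZC2} recently obtained bounds that are sharp up to constants, also by way of Bellman residuals. Offsetting errors by action gaps is familiar from regret analysis~\cite{SJ}.

$\bullet$ \textbf{Federated RL.} Linear speedups for federated Q-learning were proved in~\cite{Khod,Woo}. Salgia and Chi~\cite{SC} reach the minimax rate up to logarithms in $\tilde O(h)$ rounds, without adversaries. They also show that $\Omega(h/\log^2T)$ rounds are needed for any speedup within a class of methods that alternate local Q-learning steps with averaging. Our algorithm lies outside that class. Correcting one machine's local problem by a global first-order quantity is the principle behind DANE~\cite{DANE} and surrogate likelihoods~\cite{JLY}. Random committees are a classical device in Byzantine agreement~\cite{Bracha}.

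$\bullet$ \textbf{Robust Learning from Batches.} Episodic RL with Byzantine agents is studied in~\cite{ChenByz}. For discrete distributions and batches of size $n$, Qiao and Valiant~\cite{QV} identified the corruption rate $\varepsilon/\sqrt n$. We need a version that scales with the standard deviation. The usual guarantees for the median of batch means contain a bias of order $1/n$ that does not decrease with $M$~\cite{Yin}, and those for the trimmed mean lose a factor $\sqrt{\log(1/\varepsilon)}$~\cite{LM}. Bahmani~\cite{Bahmani} used the boundedness of the empirical characteristic function for robust mean estimation. Our estimator builds on that idea, with a product encoding reminiscent of McLeish~\cite{McLeish}.

\section{Background and Problem Formulation}
\textbf{MDP Model.} The MDP has finite state and action spaces $\mc S$ and $\mc A$, an unknown kernel $P$, deterministic rewards with $|R(s,a)|\le\bar R$, and a discount factor $\gamma\in(0,1)$. Policies are deterministic and stationary. Throughout, $\norm{\cdot}$ is the $\ell_\infty$ norm, and operations and inequalities on vectors are entrywise. A function on $\mc S$ is also viewed as a function on $\mc S\times\mc A$ that ignores the action.

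For $W\in\mathbb R^{\mc S}$, let $(PW)(s,a)$ and $\sigma(W)(s,a)$ be the mean and standard deviation of $W(s')$ when $s'\sim P(\cdot|s,a)$. Thus $\sigma(W\pm W')\le\sigma(W)+\sigma(W')$ and $\sigma(W)\le\norm W$. For a table $Q$, set $V_Q(s)=\max_aQ(s,a)$. The Bellman operator $\mc T^*Q=R+\gamma PV_Q$ has the unique fixed point $Q^*$. We write $V^*=V_{Q^*}$, and we call $\Delta=V^*-Q^*\ge0$ the \emph{action gap}.

For a policy $\pi$ and $f\in\mathbb R^{\mc S\times\mc A}$, define
\[
(G^\pi f)(s)=\E\Big[\sum_{t\ge0}\gamma^tf(s_t,\pi(s_t))\,\Big|\,s_0=s\Big].
\]
The map $G^\pi$ is linear and monotone, $G^\pi1=h$, and $G^\pi R$ is the value $V^\pi$ of $\pi$. Telescoping gives
\begin{equation}\label{eq:tel}
G^\pi(W-\gamma PW)=W\quad\text{for all }W\in\mathbb R^{\mc S},\qquad\text{and hence}\qquad G^\pi\Delta=V^*-V^\pi .
\end{equation}

\textbf{Our Setting.} Each of the $M$ agents may call its generative model $T$ times. A call returns, for every $(s,a)$, the reward and a draw from $P(\cdot|s,a)$. These draws are independent across pairs and agents, and independent of the past. In one \emph{round}, the agents upload messages and the server broadcasts a reply. Agents do not upload transitions or empirical kernels.

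\textbf{Corruption Model.} An unknown set of at most $\varepsilon M$ agents, fixed before the run, is adversarial. The other agents are \emph{good}. The adversaries know the MDP and the algorithm. They see all samples drawn so far, all messages including those of the current round, and the server's random choices once these are made. They may coordinate and send anything. We assume $\varepsilon\le1/2-\kappa$ for a known margin $\kappa\in(0,1/2]$, for example $\kappa=0.01$. The algorithm is not told $\varepsilon$.

\begin{problem}\label{prob}
Find, up to constants, the smallest error $\norm{\hat Q-Q^*}$ that can be guaranteed with probability $1-\delta$ for every MDP and every attack. Attain it in few rounds, with messages of $\tilde O(\SA)$ numbers.
\end{problem}

\section{Algorithm}\label{sec:alg}
\textbf{Structure of the Algorithm.} At the start, the server draws $m$ leaders independently and uniformly from the agents. Each leader runs a \emph{thread}, which produces tables $Q_0=0,Q_1,\dots,Q_K$ over $K$ epochs. The threads run in parallel on the same samples, and the server takes the entrywise median of their final tables. In epoch $k$, every agent draws three successive blocks of $n_k$ samples per pair. The parameters are
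\begin{equation}\label{eq:par}
m=\Big\lceil\frac{\log(2/\delta)}{2\kappa^2}\Big\rceil,\qquad
L=\log\frac{40m\SA T^2}{\delta},\qquad
n_k=\Big\lfloor\frac T9\Big(\frac1K+2^{k-K}\Big)\Big\rfloor .
\end{equation}
Then $3\sum_{k=1}^Kn_k\le T$, and the last epoch receives a constant fraction of the data. We describe one thread, writing $V_k=V_{Q_k}$.

$\bullet$ \textbf{Corrected Local Planning.} Suppose the leader has received an estimate $g_k$ of $PV_{k-1}$ built from the data of all agents. It \emph{then} draws its third block, forms the empirical kernel $\hat P_k$, and computes the solution $Q_k$ of
\begin{equation}\label{eq:plan}
Q_k=R+\gamma g_k+\gamma\hat P_k(V_{Q_k}-V_{k-1}).
\end{equation}
This is the optimal Q-function of the MDP with kernel $\hat P_k$ and reward $R+\gamma(g_k-\hat P_kV_{k-1})$. It is therefore unique and computable by linear programming. The inaccurate local kernel acts only on the increment $V_k-V_{k-1}$, which shrinks as the thread converges.

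$\bullet$ \textbf{Robust Aggregation using Phases.} Each entry of $PV_{k-1}$ is the mean of a bounded variable $X$. For a scale $\lambda\ge|X|$ and $\iota=\sqrt{-1}$, the number $e^{\iota\arcsin(X/\lambda)}$ has modulus one and imaginary part exactly $X/\lambda$. A product of $n$ independent copies still has modulus one, and its mean is the $n$-th power of the mean of one copy. So the server can average these products over agents, take an $n$-th root, and read off the imaginary part. Adversaries move the average by at most $2\varepsilon$. A median selects the correct root, and serves as a fallback. Algorithm~\ref{alg:phase} gives the details.

\begin{algorithm}[t]
\caption{Phase Estimator}\label{alg:phase}
\begin{algorithmic}[1]
\Require Scale $\lambda>0$; each good agent $i$ holds $X_{i,1},\dots,X_{i,n}\in[-\lambda,\lambda]$.
\State Each good agent uploads $\theta_i=\sum_{t=1}^n\arcsin(X_{i,t}/\lambda)$. Adversaries upload arbitrary reals $\theta_i$.
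\State The server computes $\theta^\circ=\mathrm{Median}\{\theta_1,\dots,\theta_M\}$ and $z_0=\frac1M\sum_{i=1}^Me^{\iota(\theta_i-\theta^\circ)}$.
\State It sets $z=z_0$ if $|z_0-1|\le1/2$, and $z=1$ otherwise.
\State Output $\hat\mu=\lambda\im\exp\big((\iota\theta^\circ+\Log z)/n\big)$, where $\Log$ is the principal logarithm.
\end{algorithmic}
\end{algorithm}

The leader chooses the scale. From its first block it computes the unbiased sample variance $\hat\sigma_k^2(s,a)$ of $V_{k-1}(s')$, and sets
\begin{equation}\label{eq:scale}
\lambda_k(s,a)=12\sqrt{n_k}\,\hat\sigma_k(s,a)+48B_k\sqrt L,\qquad B_k=\max\{\bar R,\norm{V_{k-1}}\}.
\end{equation}
Algorithm~\ref{alg:main} assembles these steps. Missing or malformed messages are read as zeros. If an adversarial leader supplies an invalid scale, the aggregation in its thread is skipped.

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
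\begin{algorithmic}[1]
\Require Sample budget $T$, number of epochs $K\ge2$, confidence $\delta$, margin $\kappa$.
\State The server draws and announces $m$ leaders. Every thread starts from $Q_0=0$ and $g_1=0$.
\For{epoch $k=1,\dots,K$, in all threads in parallel}
\If{$k\ge2$}
\State \emph{Block 1.} The leader computes $\lambda_k$ by~\eqref{eq:scale} and uploads $(V_{k-1},\lambda_k)$, which is broadcast.
\State \emph{Block 2.} For each $(s,a)$, all agents run Algorithm~\ref{alg:phase} on the values $V_{k-1}(s')$ with scale $\lambda_k(s,a)$.
\State The server broadcasts the outputs $g_k(s,a)$.
\EndIf
\State \emph{Block 3.} The leader forms $\hat P_k$ from fresh samples and solves~\eqref{eq:plan}.
\EndFor
\State The leaders upload their tables $Q_K$. The server outputs the entrywise median $\hat Q$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm uses $2K-1$ rounds, and each message contains at most $2m\SA$ numbers. The threads are merged only at the end because the analysis tracks Bellman residuals, and an entrywise median of tables need not inherit their small residuals.
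\end{remark}

\section{Main Results}
\begin{theorem}\label{thm:main}(\textbf{Optimal Rate in Few Rounds})
There are constants $C_1,C_2$, depending only on $\kappa$, with the following property. Let $M\ge1$, $\varepsilon\le1/2-\kappa$ and $\delta\in(0,1)$, and let the integer $K\ge2$ satisfy
\begin{equation}\label{eq:burn}
T\ge C_1\frac{KL\,(ML)^{1/(K-1)}}{1-\gamma}.
\end{equation}
Then for every MDP and every attack, the output of Algorithm~\ref{alg:main} after its $2K-1$ rounds satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\norm{\hat Q-Q^*}\le C_2\,\mc R,\qquad\text{where}\quad
\mc R:=\frac{\bar R}{(1-\gamma)^{3/2}\sqrt T}\left(\varepsilon+\sqrt{\frac{\log(2\SA/\delta)}{M}}\right).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}(\textbf{Matching Lower Bound})
There is a universal constant $c>0$ with the following property. Let $\gamma\ge1/2$, $|\mc S|\ge2$, $\delta\le1/4$ and $\varepsilon\in[0,1/2)$. Consider any algorithm, even one that knows $\varepsilon$ and communicates without limit.
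\begin{enumerate}
\item[(i)] If $T\ge h\log(2\SA/\delta)$, then for some MDP and some attack, $\norm{\hat Q-Q^*}\ge c\,\mc R$ with probability greater than $\delta$.
\item[(ii)] For every $T\ge1$, the same holds with $\bar R\min\{h,\varepsilon h^2/T\}$ in place of $\mc R$.
\end{enumerate}
\end{theorem}

Acting greedily on an estimate of $Q^*$ can in general lose a further factor $h$. Our method avoids this loss.

\begin{corollary}\label{cor}(\textbf{Policy Learning})
Suppose~\eqref{eq:burn} holds with the value of $L$ that corresponds to confidence $\delta/m$. With $2T$ calls per agent and $4K-2$ rounds, the server can find a policy $\hat\pi$ such that $\norm{V^*-V^{\hat\pi}}\le C_3\mc R$ with probability at least $1-2\delta$. Here $C_3$ depends only on $\kappa$.
\end{corollary}

The proofs are in Section~\ref{sec:analysis}.

\textbf{Discussion.} The two theorems solve Problem~\ref{prob} once $T$ exceeds $h$ by logarithmic factors.

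$\bullet$ \textbf{Sharp Statistical Rate.} Compared with Theorem~1 of~\cite{MM1}, the bound~\eqref{eq:main} removes a factor $h\sqrt{\log(MT)}$ from both terms and replaces $\sqrt\varepsilon$ by $\varepsilon$. Compared with~\cite{MM2}, it removes the same factor and also $\sqrt{\log(1/\varepsilon)}$. In particular, for constant $\delta$, up to order $\sqrt{M\log(2\SA)}$ adversaries change the minimax error only by a constant factor, and this threshold is tight.

$\bullet$ \textbf{Weaker Conditions on the Corruption.} The algorithm of~\cite{MM1} takes $\varepsilon$ as an input and requires $\varepsilon<1/16$ and $M\gtrsim\log(\SA T/\delta)$. Theorem~\ref{thm:main} holds for every $M$ and adapts to every $\varepsilon\le1/2-\kappa$.

$\bullet$ \textbf{Horizon-Free Communication.} For $K=1+\lceil\log(ML)\rceil$, condition~\eqref{eq:burn} becomes $T\gtrsim hL\log(ML)$, and there are $O(\log(ML))$ rounds. For $K=2$, it becomes $T\gtrsim hML^2$, and there are three rounds. So the barrier of~\cite{SC} does not extend from their class of algorithms to all protocols with messages of size $\tilde O(\SA)$.

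$\bullet$ \textbf{Burn-in and Other Costs.} A condition $T\gtrsim h$ is necessary for~\eqref{eq:main}. Indeed, if $T\ll h$, $\varepsilon\le T/h$ and $M$ is large, the bound in Theorem~\ref{thm:lower}(ii) exceeds $\mc R$ by a factor of order $\sqrt{h/T}$. Our burn-in has two logarithmic factors, as does that of~\cite{MM2}. This is one more than the implicit requirement $T\gtrsim h\log(MT)$ of~\cite{MM1}. Our messages are longer than theirs by a factor $O(\log(2/\delta))$, and each leader solves $K$ planning problems. The proof uses the fact that the adversarial set is fixed before the leaders are drawn. Our constants are large and have not been optimized.

\begin{remark}
With deterministic rewards, the result transfers to the i.i.d.\ asynchronous model of~\cite{MM2}, where each step visits each pair with probability at least $p_{\min}$. Replace a block of $n_k$ calls by $\lceil2n_k/p_{\min}\rceil$ steps, and keep the first $n_k$ transitions from each pair. By the Chernoff bound, a given agent falls short on a given pair and block with probability at most $e^{-n_k/4}$. Hence~\eqref{eq:main} holds after at most $3T/p_{\min}$ steps per agent, with additional failure probability at most $3KM\SA e^{-T/(72K)}$.
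\end{remark}

\section{Analysis}\label{sec:analysis}
By rescaling, we take $\bar R=1$. Consider a thread with a good leader, and let $\xi_k=Q_k-\mc T^*Q_k$ be its Bellman residual. Subtracting $R+\gamma PV_k$ from~\eqref{eq:plan} gives
\begin{equation}\label{eq:dec}
\xi_k=\gamma(g_k-PV_{k-1})+\gamma(\hat P_k-P)(V_k-V_{k-1}).
\end{equation}
Lemmas~\ref{lem:phase} and~\ref{lem:loo} bound the two terms by standard deviations. Lemmas~\ref{lem:var} and~\ref{lem:pot} bound those standard deviations by residuals, and Lemma~\ref{lem:step} closes the recursion.

We use Bernstein's inequality in the following form. If $S$ is a sum of independent centered variables, each bounded by $b$ in absolute value, then for $u>0$,
\begin{equation}\label{eq:bern}
\mathbb P\big(|S|>\sqrt{2u\Var S}+\tfrac23bu\big)\le2e^{-u}.
\end{equation}
We also use the fact that an interval containing more than half of a list contains its median.

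\begin{lemma}\label{lem:phase}(\textbf{Phase Estimator under Corruption})
Suppose the good agents hold i.i.d.\ copies of a variable $X$ with mean $\mu$, standard deviation $\sigma$ and $|X|\le B$, where $B>0$. Let $1\le\ell\le L$ and $\lambda\ge\max\{12\sigma\sqrt n,\,2B\sqrt L\}$, and put $\eta=\varepsilon+\sqrt{\ell/M}$. With probability at least $1-5e^{-\ell}$, whatever the adversaries send, Algorithm~\ref{alg:phase} satisfies
\[
|\hat\mu-\mu|\le\frac{50\,\eta}{\kappa}\cdot\frac\lambda n .
\]
\end{lemma}

\begin{proof}
Let $Y=\arcsin(X/\lambda)$, $\nu=\E Y$ and $v=n\Var Y$. We have $|X/\lambda|\le1/2$, and $\arcsin$ is $(2/\sqrt3)$-Lipschitz on $[-1/2,1/2]$. Therefore
\begin{equation}\label{eq:Y}
v\le\frac{4n\sigma^2}{3\lambda^2}\le\frac1{100},\qquad|Y-\nu|\le\frac{2}{\sqrt{3L}}.
\end{equation}
Let $\psi=\E e^{\iota(Y-\nu)}$. From $|e^{\iota y}-1-\iota y|\le y^2/2$ we get $|\psi-1|\le v/(2n)$. The function $\Log$ is $2$-Lipschitz on the disc $\mathbb D=\{z:|z-1|\le1/2\}$. So $w:=n\Log\psi$ satisfies $|w|\le v\le0.01$. For a good agent $i$ we have the exact identities
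\[
\E e^{\iota\theta_i}=e^{\iota n\nu+w},\qquad\mu=\lambda\,\E\sin Y=\lambda\im\exp\big((\iota n\nu+w)/n\big).
\]
Since $|\psi|\le1$ and $|z|\le1$, both $w$ and $\Log z$ have nonpositive real part. The exponential is $1$-Lipschitz on the left half-plane, so
\begin{equation}\label{eq:root}
|\hat\mu-\mu|\le\frac\lambda n|\Log z-\zeta|,\qquad\text{where }\zeta:=w+\iota(n\nu-\theta^\circ).
\end{equation}

\emph{Case 1: $\eta\le1/10$.} By Chebyshev's inequality, a good agent has $|\theta_i-n\nu|>0.2$ with probability at most $1/4$. By Hoeffding's inequality, at most $M/4+\sqrt{M\ell}$ good agents do so, except with probability $e^{-\ell}$. Including the adversaries, at most $(1/4+\eta)M<M/2$ messages are that far from $n\nu$. Hence $|\theta^\circ-n\nu|\le0.2$, which gives $|\zeta|\le0.21$ and $|e^\zeta-1|\le0.24$.

Next, the common factor $e^{-\iota\theta^\circ}$ has modulus one, so
\[
|z_0-e^\zeta|=\Big|\frac1M\sum_{i=1}^M\big(e^{\iota\theta_i}-e^{\iota n\nu+w}\big)\Big|.
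\]
The adversarial terms contribute at most $2\varepsilon$. The good terms are independent and centered. Hoeffding's inequality for their real and imaginary parts shows that they contribute at most $2\sqrt{\ell/M}$, except with probability $4e^{-\ell}$. Thus $|z_0-e^\zeta|\le2\eta\le0.2$. It follows that $z_0$ and $e^\zeta$ both lie in $\mathbb D$, so $z=z_0$. As $\Log e^\zeta=\zeta$, we obtain $|\Log z-\zeta|\le4\eta$, and~\eqref{eq:root} gives the claim.

\emph{Case 2: $\eta>1/10$.} Put $u=\log2+(\log2+\ell/M)/\kappa$ and $\tau=\sqrt u+u/\sqrt L$. By~\eqref{eq:bern} and~\eqref{eq:Y}, a good agent has $|\theta_i-n\nu|>\tau$ with probability at most $2e^{-u}\le1$. If $|\theta^\circ-n\nu|>\tau$, then at least $M/2-\varepsilon M\ge\kappa M$ good agents do so. A union bound over subsets of agents shows that this has probability at most $2^M(2e^{-u})^{\kappa M}=e^{-\ell}$.

We have $u\le(2+\ell/M)/\kappa$ and $1\le\ell\le L$. So each summand of $\tau$ is at most $(2+\eta)/\kappa\le21\eta/\kappa$. Since $|\Log z|\le1$ on $\mathbb D$, outside the exceptional event we get $|\Log z-\zeta|\le1.01+\tau\le50\eta/\kappa$. Again~\eqref{eq:root} gives the claim.
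\end{proof}

In the second term of~\eqref{eq:dec}, the increment $V_k-V_{k-1}$ depends on $\hat P_k$. The next lemma handles this dependence.

\begin{lemma}\label{lem:loo}(\textbf{Error of the Local Model})
Fix $r\in\mathbb R^{\mc S\times\mc A}$. Let $\hat P$ be the empirical kernel of $n$ fresh calls, and let $U$ solve $U(s)=\max_a(r+\gamma\hat PU)(s,a)$. With probability at least $1-10hn\SA e^{-L}$,
\[
|(\hat P-P)U|\le\sqrt{\frac{2L}n}\,\sigma(U)+\frac{7L}n\norm U .
\]
\end{lemma}

\begin{proof}
Let $b=\max_s|\max_ar(s,a)|$, which is deterministic. For every $s$ we have $|U(s)-\max_ar(s,a)|\le\gamma\norm U$. Hence $b/2\le\norm U\le hb$. The grid $\mc N=\{jb/n:j\in\mathbb Z,\ |j|\le\lceil hn\rceil\}$ has at most $5hn$ points. Each value $U(s)$ lies within $b/(2n)\le\norm U/n$ of a grid point.

For $s\in\mc S$ and $u\in\mathbb R$, let $U^{s,u}$ be the solution $W$ of
\[
W(s)=u,\qquad W(y)=\max_a(r+\gamma\hat PW)(y,a)\quad\text{for }y\ne s.
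\]
The right-hand sides define a $\gamma$-contraction, so the solution exists and is unique. It does not depend on the samples drawn at state $s$. By uniqueness, $U^{s,U(s)}=U$. Moreover, $\norm{U^{s,u}-U^{s,u'}}\le\max\{|u-u'|,\gamma\norm{U^{s,u}-U^{s,u'}}\}$, which gives $\norm{U^{s,u}-U^{s,u'}}\le|u-u'|$.

Apply~\eqref{eq:bern} conditionally on the samples at states other than $s$, and take a union bound over $(s,a)$ and $u\in\mc N$. With the stated probability, every such $W=U^{s,u}$ satisfies
\[
|(\hat P-P)W|(s,a)\le\sqrt{2L/n}\,\sigma(W)(s,a)+\frac{4L}{3n}\norm W .
\]
Given $(s,a)$, choose the grid point $u$ nearest to $U(s)$. Then $\norm{W-U}\le\norm U/n$ and $\norm W\le2\norm U$. Therefore, at the entry $(s,a)$,
\[
|(\hat P-P)U|\le\frac{2\norm U}n+\sqrt{\frac{2L}n}\Big(\sigma(U)+\frac{\norm U}n\Big)+\frac{8L}{3n}\norm U .
\]
The claim follows from $L\ge1$ and $2+\sqrt2+8/3\le7$.
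\end{proof}

Bounding $\sigma(U)$ by $\norm U$ here would give a contraction only for $n\gtrsim h^2L$. To reach $n\gtrsim hL$, we sum standard deviations along trajectories.

\begin{lemma}\label{lem:var}(\textbf{Total Variance under Any Policy})
Suppose $\norm W\le x$ and $\gamma PW\le W+f$, where $f\ge0$. Then every policy $\pi$ satisfies
\[
\gamma\,G^\pi\sigma(W)\le\sqrt h\,(2x+G^\pi f).
\]
In particular, $\gamma\,G^\pi\sigma(V^*)\le3h^{3/2}$.
\end{lemma}

\begin{proof}
Let $Z=x-W$, so that $0\le Z\le2x$ and $Z-\gamma PZ\le x/h+f$. The inequality $a^2-b^2\le2a(a-b)$ gives $Z^2-(\gamma PZ)^2\le4x(x/h+f)$. Hence
\[
\gamma^2\sigma(W)^2=\gamma^2P(Z^2)-(\gamma PZ)^2\le\gamma P(Z^2)-Z^2+4x(x/h+f).
\]
Applying $G^\pi$ and~\eqref{eq:tel} yields $\gamma^2G^\pi(\sigma(W)^2)\le4x(x+G^\pi f)\le(2x+G^\pi f)^2$. By Cauchy--Schwarz, $(G^\pi\sigma(W))^2\le h\,G^\pi(\sigma(W)^2)$, which proves the first claim. For the second, take $W=V^*$, $x=h$ and $f=1$.
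\end{proof}

We measure progress by the potential
\begin{equation}\label{eq:pot}
\Phi(Q)=\max_\pi\max_s\;G^\pi\Big(|Q-\mc T^*Q|-\tfrac12\Delta\Big)(s).
\end{equation}
It is finite. It is also nonnegative, because an optimal policy $\pi^*$ has $G^{\pi^*}\Delta=0$. A small potential permits a policy to accumulate large residuals only if that policy is correspondingly suboptimal.

\begin{lemma}\label{lem:pot}(\textbf{What the Potential Controls})
Let $x=\Phi(Q)$ and $D=V_Q-V^*$, and let $\pi_Q$ be greedy for $Q$. Then $\norm D\le x$ and $\norm{V^*-V^{\pi_Q}}\le4x$. Moreover, every policy $\pi$ satisfies
\[
\gamma\,G^\pi\sigma(D)\le3\sqrt h\,\big(x+\tfrac12G^\pi\Delta\big).
\]
\end{lemma}

\begin{proof}
Let $\xi=Q-\mc T^*Q$, so that $G^\pi|\xi|\le x+\frac12G^\pi\Delta$ for all $\pi$. Since $Q-Q^*=\xi+\gamma PD$,
\begin{equation}\label{eq:D}
D\ \ge\ Q-V^*=\xi-\Delta+\gamma PD,
\end{equation}
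with equality at the pairs $(s,\pi_Q(s))$. By~\eqref{eq:tel}, $D\ge G^\pi(\xi-\Delta)$ for all $\pi$, with equality for $\pi_Q$. Taking $\pi^*$ and then $\pi_Q$, we find
\[
-x\le D\le x-\tfrac12G^{\pi_Q}\Delta .
\]
As $G^{\pi_Q}\Delta=V^*-V^{\pi_Q}\ge0$, this proves the first two claims. By~\eqref{eq:D}, Lemma~\ref{lem:var} applies to $W=D$ with $f=|\xi|+\Delta$. The last claim follows from $G^\pi f\le x+\frac32G^\pi\Delta$.
\end{proof}

We now fix the constants. Let $c_1=10^4/\kappa$ and $C_1=72(8c_1)^2$, and define
\[
\rho=\sqrt{\frac{C_1hKL}{4T}},\quad
\ell_k=\log\frac{40m\SA(K-k+1)^2}{\delta},\quad
\eta_k=\varepsilon+\sqrt{\frac{\ell_k}M},\quad
E_k=\frac{600\,\eta_k}{\kappa}\cdot\frac{h^{3/2}}{\sqrt{n_k}}.
\]
Condition~\eqref{eq:burn} implies $T\ge h$ and $T\ge36K$. Consequently $1\le\ell_k\le L$, and
\begin{equation}\label{eq:n}
n_k\ge\frac T{18}\Big(\frac1K+2^{k-K}\Big)\ge2,\qquad8c_1\sqrt{\frac{hL}{n_k}}\le\rho\le\frac12 .
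\end{equation}

\begin{lemma}\label{lem:step}(\textbf{Contraction in Each Epoch})
Assume~\eqref{eq:burn}. Condition on the choice of leaders, and fix a thread whose leader is good. With probability at least $1-\delta/(2m)$, for all $k=1,\dots,K$,
\[
\Phi(Q_k)\le\rho\,\Phi(Q_{k-1})+22E_k,\qquad\norm{Q_k-Q^*}\le2\big(\rho\,\Phi(Q_{k-1})+22E_k\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the good event.} Fix $k$ and write $n=n_k$. For each block, we condition on everything that happened before it was drawn.

For $k\ge2$, the vector $V_{k-1}$ is determined before Block~1. We use~\cite[Theorem~10]{MP}: for $n\ge2$ i.i.d.\ variables in $[0,1]$, the square root of the unbiased sample variance is within $\sqrt{2L/(n-1)}$ of the standard deviation, except with probability $2e^{-L}$. After rescaling, $|\hat\sigma_k-\sigma(V_{k-1})|\le4B_k\sqrt{L/n}$ at all pairs, except with probability $2\SA e^{-L}$. On this event,
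\[
\max\{12\sqrt n\,\sigma(V_{k-1}),\,2B_k\sqrt L\}\le\lambda_k\le12\sqrt n\,\sigma(V_{k-1})+96B_k\sqrt L .
\]
So Lemma~\ref{lem:phase} applies to Block~2. Except with probability $5\SA e^{-\ell_k}$, it gives
\begin{equation}\label{eq:g}
|g_k-PV_{k-1}|\le\beta\Big(\frac{\sigma(V_{k-1})}{\sqrt n}+\frac{8B_k\sqrt L}n\Big),\qquad\text{where }\beta:=\frac{600\,\eta_k}\kappa\le\frac{1200\sqrt L}\kappa .
\end{equation}
For $k=1$, the left side of~\eqref{eq:g} is zero.

The increment $U=V_k-V_{k-1}$ solves the equation of Lemma~\ref{lem:loo} with $r=R+\gamma g_k-V_{k-1}$. The adversaries influence $r$, but $r$ is determined before Block~3 is drawn. So the conclusion of that lemma holds for $U$, except with probability $10hn\SA e^{-L}$. Summed over all epochs, the failure probabilities are at most
\[
\Big(2K+\frac{10hT}3\Big)\SA e^{-L}+5\SA\sum_{k=1}^Ke^{-\ell_k}\le\frac{6\delta}{40m}+\frac\delta{4m}\le\frac\delta{2m}.
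\]
The rest of the proof is deterministic on the complementary event.

\emph{Step 2: an entrywise bound on the residual.} Write $x=\Phi(Q_{k-1})$, $x'=\Phi(Q_k)$, $D=V_{k-1}-V^*$ and $D'=V_k-V^*$. Lemma~\ref{lem:pot} gives $B_k\le h+x$ and $\norm U\le x+x'$. Also, $\sigma(V_{k-1})\le\sigma(V^*)+\sigma(D)$ and $\sigma(U)\le\sigma(D)+\sigma(D')$. Insert~\eqref{eq:g} and Lemma~\ref{lem:loo} into~\eqref{eq:dec}, and use $9600/\kappa+7\le c_1$. This yields
\begin{equation}\label{eq:xi}
|\xi_k|\le\beta\Big(\frac{\gamma\sigma(V^*)}{\sqrt n}+\frac{8h\sqrt L}n\Big)
+c_1\Big(\sqrt{\frac Ln}\,\gamma\big(\sigma(D)+\sigma(D')\big)+\frac Ln(x+x')\Big).
\end{equation}

\emph{Step 3: the recursion.} Put $q=\sqrt{hL/n}$. By~\eqref{eq:n}, $q\le1$ and $c_1q\le\rho/8$. Apply $G^\pi$ to~\eqref{eq:xi}, using Lemma~\ref{lem:var} for $V^*$ and Lemma~\ref{lem:pot} for $D$ and $D'$. For every policy $\pi$,
\begin{align*}
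G^\pi|\xi_k|&\le(3+8q)E_k+c_1\Big(3q\,(x+x'+G^\pi\Delta)+q^2(x+x')\Big)\\
&\le11E_k+\frac\rho2(x+x')+\frac12G^\pi\Delta .
\end{align*}
By~\eqref{eq:pot}, $x'\le11E_k+\frac\rho2(x+x')$. Since $x'$ is finite and $\rho\le1/2$, rearranging gives $x'\le\rho x+22E_k$.

Finally, bounding each standard deviation in~\eqref{eq:xi} by the corresponding norm gives $\norm{\xi_k}\le9E_k+\frac\rho4(x+x')$. As $Q_k-Q^*=\xi_k+\gamma PD'$, we conclude that
\[
\norm{Q_k-Q^*}\le9E_k+\frac\rho4x+\frac98x'\le2(\rho x+22E_k).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The residual of $Q_0=0$ is $-R$, so $\Phi(Q_0)\le h$. On the event of Lemma~\ref{lem:step}, iterating the recursion with $\rho\le1/2$ gives
\begin{equation}\label{eq:y}
\Phi(Q_K)\le y,\qquad\norm{Q_K-Q^*}\le2y,\qquad\text{where }y:=\rho^Kh+22\sum_{j=0}^{K-1}2^{-j}E_{K-j}.
\end{equation}
By~\eqref{eq:burn}, $\rho^2\le\frac14(ML)^{-1/(K-1)}$. Therefore
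\[
\rho^{2K}=\rho^2\cdot\rho^{2(K-1)}\le\frac{C_1hKL}{4T}\cdot\frac1{4^{K-1}ML}\le\frac{C_1h}{MT},
\]
and the first term of $y$ is at most $\sqrt{C_1}\,h^{3/2}/\sqrt{MT}$.

For the sum, \eqref{eq:n} gives $n_{K-j}\ge2^{-j}T/18$. Also $\ell_{K-j}=\ell_K+2\log(j+1)\le(j+1)^2\ell_K$, so $\eta_{K-j}\le(j+1)\eta_K$. Hence
\[
\sum_{j=0}^{K-1}2^{-j}E_{K-j}\le\frac{600\sqrt{18}}\kappa\cdot\frac{\eta_Kh^{3/2}}{\sqrt T}\sum_{j\ge0}(j+1)2^{-j/2},
\]
and the last series is less than $12$. By~\eqref{eq:par}, $\ell_K=\log(40m\SA/\delta)$ is at most a $\kappa$-dependent multiple of $\log(2\SA/\delta)$. So $2y\le C_2\mc R$ for a constant $C_2$ that depends only on $\kappa$.

It remains to merge the threads. Each leader is adversarial independently, with probability at most $1/2-\kappa$. By Hoeffding's inequality, more than half of the threads have good leaders, except with probability $e^{-2\kappa^2m}\le\delta/2$. By a union bound, all of those threads satisfy~\eqref{eq:y}, except with probability $\delta/2$. On both events, every entry of the median $\hat Q$ is within $2y$ of the corresponding entry of $Q^*$.
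\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
Run Algorithm~\ref{alg:main}, and let $\pi_1,\dots,\pi_m$ be greedy for the $m$ uploaded tables. On the event in the preceding proof, $\norm{V_{\hat Q}-V^*}\le C_2\mc R$. By~\eqref{eq:y} and Lemma~\ref{lem:pot}, some $j$ also satisfies $\norm{V^*-V^{\pi_j}}\le4y\le2C_2\mc R$.

The server includes these policies in its last broadcast. Each $\pi_j$ defines a single-action MDP whose optimal value is $V^{\pi_j}$. Run Algorithm~\ref{alg:main} on these $m$ MDPs in parallel, with confidence $\delta/m$ and $T$ fresh calls shared among them. With probability at least $1-\delta$, all outputs satisfy $\norm{\hat V_j-V^{\pi_j}}\le C'\mc R$, where $C'$ depends only on $\kappa$. Each score $\norm{V_{\hat Q}-\hat V_j}$ is then within $(C_2+C')\mc R$ of $\norm{V^*-V^{\pi_j}}$. The policy with the smallest score therefore satisfies the claim with $C_3=4C_2+2C'$.
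\end{proof}

The lower bound combines standard ingredients: instances of the type used in~\cite{AMK}, and the contamination argument of~\cite{CGR} applied to whole batches, as in~\cite{Yin,QV}. See~\cite{MM2} for an earlier lower bound in robust FRL.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let one state be absorbing with zero reward. At each of the other $d=(|\mc S|-1)|\mc A|$ pairs $(s,a)$, the reward is $1$. The process moves to the absorbing state with probability $p_{s,a}$ and otherwise stays at $s$. Then $V^*(s)=F(\min_ap_{s,a})$, where $F(p)=1/(1-\gamma+\gamma p)$.

In the \emph{base} MDP, every $p_{s,a}$ equals some $p\le1/h$. In each of $d$ \emph{alternatives}, one of them is lowered to $p-t$, where $0<t\le p$. The optimal Q-function of an alternative differs from that of the base MDP by at least
\[
F(p-t)-F(p)=\gamma tF(p)F(p-t)\ge h^2t/8 .
\]
Call an estimate \emph{accurate} for an MDP if its error is less than $h^2t/16$. No estimate is accurate for both the base MDP and an alternative. When $p=1/h\le1/2$, the chi-square divergence for $N$ samples of the modified pair is
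\begin{equation}\label{eq:chi}
\chi^2\big(\mathrm{Ber}(p-t)^{\otimes N}\,\|\,\mathrm{Ber}(p)^{\otimes N}\big)=\Big(1+\frac{t^2}{p(1-p)}\Big)^N-1\le e^{2Nht^2}-1 .
\end{equation}

\emph{Sampling term.} Let all agents be good. Put $p=1/h$, $b=d/(4\delta)\ge1$ and $t^2=\log(1+b)/(2hMT)$. The assumption in (i) ensures $t\le p$. Let $\mathbb P_0$ be the law of all samples, together with the algorithm's randomness, under the base MDP. Let $\bar{\mathbb P}$ be the average of the corresponding laws under the alternatives. Under $\mathbb P_0$, the $d$ likelihood ratios are independent with mean one. By~\eqref{eq:chi} with $N=MT$, each has variance at most $b$. Thus $\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\le b/d=1/(4\delta)$.

Suppose the algorithm is accurate with probability at least $1-\delta$ on all $d+1$ MDPs. Let $\mc E$ be the event that its output is not accurate for the base MDP. Then $\mathbb P_0(\mc E)\le\delta$ and $\bar{\mathbb P}(\mc E)\ge3/4$. Cauchy--Schwarz gives
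\[
\tfrac9{16}\le\bar{\mathbb P}(\mc E)^2\le\delta\big(1+\tfrac1{4\delta}\big)\le\tfrac12,
\]
a contradiction. So on some MDP the error is at least $h^2t/16$ with probability greater than $\delta$. Since $(1+b)^4\ge16b\ge2\SA/\delta$, this error is at least a constant times $h^{3/2}\sqrt{\log(2\SA/\delta)/(MT)}$.

\emph{Corruption term.} Let $\varepsilon>0$. Let $\mu_0$ and $\mu_1$ be the mass functions of one agent's entire sample array under the base MDP and under one fixed alternative. Suppose their total variation distance $\tau$ is at most $\varepsilon/8$. The mass function $\bar\mu=\max\{\mu_0,\mu_1\}/(1+\tau)$ can be written, for both $j=0$ and $j=1$, as
\[
\bar\mu=(1-\varepsilon')\mu_j+\varepsilon'\nu_j,\qquad\varepsilon'=\frac\tau{1+\tau}\le\frac\varepsilon8,
\]
for some mass function $\nu_j$. Under MDP $j$, mark each agent independently with probability $\varepsilon'$ before the run. A marked agent follows the protocol on a fake array drawn from $\nu_j$.

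Under either MDP, the arrays in use are i.i.d.\ with law $\bar\mu$, so the output has the same law. Hence for one of the two MDPs it is inaccurate with probability at least $1/2$. By Markov's inequality, more than $\varepsilon M$ agents are marked with probability at most $1/8$. So some fixed set of at most $\varepsilon M$ marked agents forces an error of at least $h^2t/16$ with probability at least $3/8>\delta$.

For (i), take $p=1/h$ and $t=\varepsilon/(8\sqrt{hT})\le p$. By~\eqref{eq:chi} with $N=T$, we have $\tau\le\frac12(e^{\varepsilon^2/32}-1)^{1/2}\le\varepsilon/8$. The resulting error is $\varepsilon h^{3/2}/(128\sqrt T)$. The larger of this and the sampling term is at least $c\,\mc R$.

For (ii), which is trivial when $\varepsilon=0$, take $p=t=\min\{1/h,\varepsilon/(8T)\}$. Then $\tau\le Tt\le\varepsilon/8$, and the error is at least $\frac1{128}\min\{h,\varepsilon h^2/T\}$.
\end{proof}

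\section{Conclusion}
We determined the minimax error of federated Q-learning with adversarial agents up to a constant factor, once each agent has slightly more than $1/(1-\gamma)$ samples per state-action pair. \alg\ attains this error with a round count that has no factor $1/(1-\gamma)$. Our results are theoretical, and we report no simulations. We leave open the optimal error below the burn-in, the least possible number of rounds, and the case of adversaries who choose whom to corrupt after the leaders are drawn.

\end{document}
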